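# Tamed Stochastic Gradient Hamiltonian Monte Carlo at a Sharp Minimum: Look-Ahead Doubles the Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of tamed stochastic gradient Hamiltonian Monte Carlo (tSGHMC) when the minimizer is a kink of the objective, as can happen in newsvendor and CVaR problems with discrete data. At fixed friction and low temperature, the expected excess risk is of exact order $\lambda$, the step size. Evaluating the gradient a sufficiently large fixed number $\kappa$ of steps ahead reduces it to $O(\lambda^2)$ within $O(\lambda^{-1}\log(1/\lambda))$ iterations. This holds in every dimension, although the gradient noise does not vanish at the minimizer. For polyhedral kinks we find the worst-case critical value of $\kappa$ to within $1/2$. In dimension one we obtain the exact rate for every $\kappa$, and every order between one and two occurs.

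## 1. Introduction

Consider minimizing a convex function $u(\theta)=\mathbb E[U(\theta,X)]$ over $\mathbb R^d$, given stochastic subgradients $H(\theta,X)$. For superlinearly growing $H$, Wang and Zhang [1] introduced tSGHMC. It is an Euler scheme for the kinetic Langevin equation with friction $\gamma$, in which $H$ is replaced by

$$H_\gamma(\theta,x)=m\theta+\phi(\theta)\big(H(\theta,x)-m\theta\big),\qquad \phi(\theta)=(1+\gamma^{-1}|\theta|^{4r})^{-1/2}.$$

Their analysis allows $H$ to jump, but requires $u\in C^2$. Their newsvendor and CVaR experiments use piecewise linear losses at nearly zero temperature. If $X$ has atoms, as integer demands and empirical distributions do, the kinks of such losses survive in $u$, and the minimizer may lie on one.

We ask how accurate the algorithm is at such a minimizer, and whether it matters that tSGHMC moves the position with the old velocity. It turns out that the choice of velocity decides the order of convergence.

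### 1.1. Contributions

We study the family

$$\begin{aligned}\nu_{n+1}&=\nu_n-\lambda[\gamma\nu_n+H_\gamma(\theta_n,X_{n+1})]+\sqrt{2\lambda\gamma\beta^{-1}}\,\xi_{n+1},\\ \theta_{n+1}&=\theta_n+\lambda[\nu_n+\kappa(\nu_{n+1}-\nu_n)].\end{aligned}\tag{1}$$

The point $\theta_n-\kappa\lambda\nu_n$ moves with velocity $\nu_n$, so the gradient is evaluated $\kappa$ steps ahead of it. The choice $\kappa=0$ is tSGHMC, $\kappa=1$ is the heavy-ball ordering of [2], and $\kappa=2-\lambda\gamma$ is Nesterov's.

Theorem 1 shows that tSGHMC has order exactly one, and that a sufficiently long look-ahead gives order two at any sharp minimum. Theorem 2 gives a nearly exact condition on $\kappa$ for polyhedral kinks. It involves only the noise-to-sharpness ratio, and it covers Nesterov's ordering when that ratio is small. Theorem 3 gives all rates in dimension one.

**Notations.** Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem and on all fixed parameters. They do not depend on $\lambda$, $n$ or the current state. We write $\mathbb E_n$ for conditional expectation given the past up to time $n$, $\Delta Y_n=Y_{n+1}-Y_n$, and $y^\pm=\max\{\pm y,0\}$.

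## 2. Assumptions and Main Results

### 2.1. Setting

Fix $m>0$, $r\ge1/2$, $\kappa\ge0$ and a deterministic $(\theta_0,\nu_0)$. The $X_n$ are copies of $X$, the $\xi_n$ are standard Gaussian, and all are independent. The friction is any fixed $\gamma\ge\gamma_0$, where $\gamma_0$ is given by Lemma 1 and does not depend on $\kappa$ or $\lambda$. We take $\beta^{-1}=\tau\lambda$ with $\tau\ge0$ fixed, so $\tau=0$ is zero temperature. Put

$$g(\theta)=H_\gamma(\theta,X)-\sqrt{2\gamma\tau}\,\xi,\qquad h_\gamma(\theta)=\mathbb E[g(\theta)].$$

We measure accuracy by

$$\mathcal R_n(\lambda)=\frac1n\sum_{k=n}^{2n-1}\mathbb E[u(\theta_k)]-\min u.$$

By $\mathcal R(\lambda)$ we denote any limit point of $\mathcal R_n(\lambda)$ as $n\to\infty$. The results hold for every choice of limit points.

### 2.2. Assumptions

**Assumption 1.** The function $u$ is convex and $h(\theta):=\mathbb E[H(\theta,X)]\in\partial u(\theta)$. Moreover $|H(\theta,x)|\le K(x)(1+|\theta|^{2r})$, where $K(X)$ has moments of all orders.

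**Assumption 2 (sharp minimum).** For some $\theta^*$ and $\mu_0>0$, we have $u(\theta)-u(\theta^*)\ge\mu_0|\theta-\theta^*|$ for all $\theta$.

Define the convex functions

$$\Psi(\theta)=\int_0^{|\theta|}t\big(\sqrt{1+\gamma^{-1}t^{4r}}-1\big)\,dt,\qquad \tilde u=u-u(\theta^*)+m(\Psi-\Psi(\theta^*)).$$

Then $h_\gamma=\phi\,(h+m\nabla\Psi)\in\phi\,\partial\tilde u$. The sharpness and noise seen by the algorithm are

$$\mu=\phi(\theta^*)\inf_{\theta\ne\theta^*}\frac{\tilde u(\theta)}{|\theta-\theta^*|},\qquad G^2=\limsup_{\theta\to\theta^*}\mathbb E|g(\theta)|^2,\qquad \bar\sigma^2=\limsup_{\theta\to\theta^*}\mathbb E|g(\theta)-h_\gamma(\theta)|^2,$$

where the upper limits include $\theta=\theta^*$. Lemma 1 gives $0<\mu\le G$.

The next two assumptions are each used in one theorem only.

**Assumption 3 (polyhedral kink).** Near $\theta^*$,

$$u(\theta)=F(\theta)+\max_{i\in I}\langle b_i,\theta-\theta^*\rangle,$$

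where $I$ is finite and $\nabla F$ is Lipschitz. There, $h(\theta)=\nabla F(\theta)+b_i$ for some maximizing index $i$.

**Assumption 4 (one-sided continuity in average).** We have $d=1$, and near $\theta^*$,

$$\mathbb E|H(\theta,X)-H_\pm(X)|\le C|\theta-\theta^*|,$$

with $H_+$ for $\theta\ge\theta^*$ and $H_-$ for $\theta<\theta^*$. The corresponding one-sided limits $g_\pm$ of $g(\theta)$ have variances $\sigma_\pm^2>0$, and $\mathbb P(g_+<0)+\mathbb P(g_->0)>0$.

The last condition says that the stochastic gradient sometimes points the wrong way. Under Assumption 4, set

$$a_\pm=\pm\mathbb E[g_\pm]\ge\mu,\qquad w_\pm=\frac{a_\mp}{a_++a_-},\qquad \sigma^2=w_+\sigma_+^2+w_-\sigma_-^2,\qquad \chi=\sum_\pm\frac{w_\pm|\mathbb E H_\pm(X)|}{a_\pm}.$$

If $\theta^*=0$, then $\chi=1$.

### 2.3. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold. For small $\lambda$ and all $n\ge C\lambda^{-1}\log(1/\lambda)$, the following hold.*

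1. *We have $\mathcal R_n(\lambda)\le C\lambda$. If $\mathbb E|g(\theta)|^2-2\kappa|h_\gamma(\theta)|^2$ is bounded below by a positive constant near $\theta^*$, then $\mathcal R(\lambda)\ge c\lambda$.*
2. *If $\kappa\ge1280\,G^2/\mu^2$, then $\mathcal R_n(\lambda)\le C\lambda^2$.*

The lower bound applies to every $\kappa<1/2$, and so to tSGHMC, unless $g(\theta^*)=0$ almost surely.

**Theorem 2.** *Let Assumptions 1–3 hold. Then $\mathcal R(\lambda)=O(\lambda^2)$ whenever*

$$\kappa>\frac32+\frac56\,\frac{\bar\sigma^2}{\mu^2}.$$

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and put*

$$s=\frac32+\frac{3(1-\kappa)a_+a_-}{\sigma^2}.$$

*If $s>0$, then, as $\lambda\to0$,*

$$\mathcal R(\lambda)\sim\frac{\chi\lambda}{2\gamma}\big(\sigma^2+2(1-\kappa)a_+a_-\big).$$

*Otherwise,*

$$\mathcal R(\lambda)\asymp\begin{cases}\lambda/\log(1/\lambda),&s=0,\\ \lambda^{1-s},&-1<s<0,\\ \lambda^2\log(1/\lambda),&s=-1,\\ \lambda^2,&s<-1.\end{cases}$$

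**Remark 1.** Section 3 gives, for each positive value of $\bar\sigma/\mu$, a polyhedral problem on which order two holds exactly when $\kappa>1+\frac56\bar\sigma^2/\mu^2$. Hence the constant $5/6$ in Theorem 2 is optimal, and its threshold can be lowered by at most $1/2$. We leave that gap open. The same problems show that $G^2/\mu^2$ is the correct order in Theorem 1(2).

**Remark 2.** Theorems 2 and 3 also hold when the look-ahead in (1) is $\kappa+O(\lambda)$. The perturbation vanishes in the limit taken for Theorem 2, and it is absorbed by the error term of Proposition 2. Nesterov's ordering therefore corresponds to $\kappa=2$. It has order two at polyhedral kinks in every dimension if $\bar\sigma^2<\frac35\mu^2$.

### 2.4. Related Works

For $u\in C^2$, the excess risk bound of [1] is $O(\lambda^{1/4})$ plus a temperature term, with friction of order $\lambda^{-1/4}$. Tamed kinetic schemes with exact gradients are studied in [3, 4], and stochastic gradient schemes in [5, 6]. In these works the mean gradient is locally Lipschitz, which excludes a sharp minimum.

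Apart from taming and Gaussian noise, (1) is a parametrization of quasi-hyperbolic momentum [7]. The closest stationary analysis is that of Gitman et al. [8]. For quadratics and fixed momentum, they show that the look-ahead parameter does not affect the leading order. Further limit theorems cover momentum with Gaussian limits [9] and plain stochastic gradient descent at flat minima [10]. A separate gradient step also helps against noise that vanishes at the optimum [11]. We know of no earlier result in which look-ahead changes the order of the excess risk under persistent noise.

| Work | Minimum | Look-ahead | Long-run excess risk |
|---|---|---|---|
| [1] | $C^2$ | none | $O(\lambda^{1/4})$ at low temperature |
| [8] | quadratic | variable | leading order unaffected |
| Theorem 1 | sharp | none | $\asymp\lambda$ |
| Theorems 1, 2 | sharp | above a threshold | $O(\lambda^2)$ |
| Theorem 3 | sharp, $d=1$ | arbitrary | exact rate |

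Our results concern constant parameters and make no claim of oracle optimality. With geometric step decay, linear convergence is possible on sharp problems [12].

Several ideas are borrowed. Look-ahead is known to act as Hessian-driven damping [13, 14], and a noiseless scalar recursion of the present type describes bang-bang phase-locked loops [15]. The filter in Section 4.3 is a Zames–Falb multiplier [16, 17]. The proof of Theorem 2 is in the spirit of the induced chains of [18]. The last step for Theorem 3 uses Lamperti's test functions [19].

## 3. Applications

**Proposition 1.** *Let $X$ take finitely many values, and let $U(\theta,x)=F(\theta)+P(\theta,x)$. Suppose $F$ is a convex polynomial of degree at most $2r+1$, each $P(\cdot,x)$ is a maximum of finitely many affine functions, and $H-\nabla F$ is the slope of an active one. If $0$ is an interior point of $\partial u(\theta^*)$, then Assumptions 1–3 hold.*

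*Proof.* Assumptions 1 and 2 are immediate. Near $\theta^*$, the function $\mathbb E[P(\theta,X)-P(\theta^*,X)]$ is convex and positively homogeneous in $\theta-\theta^*$. Its subgradient $h-\nabla F$ takes finitely many values there. Take these as the $b_i$, and absorb the constant into $F$. ∎

This covers multi-product newsvendor problems and univariate CVaR computation with finite data, whenever the minimum is sharp. With many distinct data values, $\mu$ may be small and the required look-ahead large.

For a centered newsvendor problem, take

$$U(\theta,x)=|\theta-x|+\tfrac12\theta^2+\tfrac14\theta^4,\qquad \mathbb P(X=0)=a,\qquad \mathbb P(X=\pm1)=\tfrac{1-a}2,$$

with $0<a<1$, $r=3/2$, $\tau=0$ and $H$ the right derivative. All four assumptions hold, with $\theta^*=0$, $a_\pm=\mu=a$, $\sigma^2=\bar\sigma^2=1-a^2$ and $G=\chi=1$. Theorem 3 then proves Remark 1. For $a=2/3$ it gives:

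| Scheme | tSGHMC | Heavy ball | Nesterov | $\kappa=3$ |
|---|---|---|---|---|
| $\mathcal R(\lambda)$ | $\sim13\lambda/(18\gamma)$ | $\sim5\lambda/(18\gamma)$ | $\asymp\lambda^{19/10}$ | $\asymp\lambda^2$ |

## 4. Proof of the Main Results

### 4.1. Proof Overview

After magnifying positions by $\lambda^{-2}$, the algorithm is a particle in a conical well with friction $\lambda\gamma$. Noise supplies energy at a rate of order one, which friction alone balances at energy $1/\lambda$. At a kink, look-ahead removes energy at a rate that is also of order one. If this loss is large enough, the mean energy stays bounded and the excess risk is $O(\lambda^2)$.

We quantify the loss by a Lyapunov function for Theorem 1, by a stationary limit for Theorem 2, and by averaging for Theorem 3.

### 4.2. The Tamed Potential

Set $u_\gamma=\phi\tilde u$. The first lemma shows in particular that taming does not move a sharp minimizer.

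**Lemma 1.** *Under Assumptions 1 and 2, there is $\gamma_0\ge1$ such that for $\gamma\ge\gamma_0$ we have $\mu>0$ and the following, where $t=|\theta-\theta^*|$.*

1. *$c(t+t^2)\le u_\gamma(\theta)\le\langle h_\gamma(\theta),\theta-\theta^*\rangle$.*
2. *Both $|h_\gamma(\theta)|$ and the local Lipschitz constant of $u_\gamma$ are at most $C(1+t)$. Each moment of $g(\theta)-h_\gamma(\theta)$ is bounded uniformly in $\theta$.*
3. *If $\theta''$ lies on the segment $[\theta',\theta]$, then*
$$u_\gamma(\theta'')-u_\gamma(\theta')\le\langle h_\gamma(\theta),\theta''-\theta'\rangle+\tfrac\gamma8\sqrt{u_\gamma(\theta')}\,|\theta''-\theta'|+C|\theta-\theta'|^2.$$

*Proof.* See Appendix A. ∎

### 4.3. Auxiliary Processes

Put $y_n=\lambda^{-2}(\theta_n-\theta^*)$, $v_n=\nu_n/\lambda$, $\varepsilon=\lambda\gamma$ and $h_n=h_\gamma(\theta_n)$. Then (1) becomes

$$D_n:=\Delta v_n=-\varepsilon v_n-g_n,\qquad \Delta y_n=v_n+\kappa D_n,\qquad g_n=h_n+\zeta_n,\tag{2}$$

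where $\mathbb E_n\zeta_n=0$ and $\mathbb E_n|\zeta_n|^q\le C_q$. The rescaled potential $V(y)=\lambda^{-2}u_\gamma(\theta^*+\lambda^2y)$ satisfies $V(y)\asymp|y|+\lambda^2|y|^2$. Also,

$$\mu_0|y_n|\le\lambda^{-2}\big(u(\theta_n)-u(\theta^*)\big)\le C\big(|y_n|+\lambda^{4r}|y_n|^{2r+1}\big).\tag{3}$$

**The filtered position.** Let $p=2/\max\{\kappa,4\}$ and $j=p\kappa-1\in[-1,1]$. Starting from $\bar y_0=y_0-v_0/p$, define

$$\Delta\bar y_n=p(y_n-\bar y_n),\qquad e_n=\Delta\bar y_n-v_n,\qquad z_n=v_n+\varepsilon(y_n-\kappa v_n).$$

By (2), $\Delta e_n=-pe_n+jD_n$ and $\Delta z_n=-g_n$. Our Lyapunov function is

$$W=1+V(\bar y)+\frac{|v|^2}4+\frac{|z|^2}4+\frac{|e|^2}{2(1-p)}.$$

Since $y-\bar y=(v+e)/p$, we have $W\asymp1+V(\bar y)+|v|^2+|e|^2\asymp1+V(y)+|v|^2+|e|^2$.

**The tangent cone.** Under Assumption 3, let

$$a_i=\phi(\theta^*)\big(b_i+\nabla F(\theta^*)+m\nabla\Psi(\theta^*)\big),\qquad V_0(y)=\max_i\langle a_i,y\rangle,\qquad \alpha_n=a_{i_n}.$$

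Here $i_n$ is the index selected by $h(\theta_n)$ near $\theta^*$, and any index maximizing $\langle a_i,y_n\rangle$ elsewhere.

Under Assumption 4, let $V_0(y)=a_+y^++a_-y^-$. Put $\alpha_n=a_+$ if $y_n\ge0$, and $\alpha_n=-a_-$ otherwise.

In both cases $V_0(y_n)=\langle\alpha_n,y_n\rangle\ge\mu|y_n|$, and

$$D_n=-\alpha_n-\zeta_n-\rho_n,\qquad \rho_n=\varepsilon v_n+O(\lambda^2|y_n|).\tag{4}$$

We call $E_n=1+\frac12|v_n|^2+V_0(y_n)$ the energy. Note that $E_n\le CW_n$.

### 4.4. Preliminary Estimates

**Lemma 2.** *For each integer $q\ge1$ and sufficiently small $\lambda$,*

$$\mathbb E[W_n^q]\le C_q\big(\lambda^{-q}+\lambda^{-2q}e^{-c\lambda n}\big).$$

**Lemma 3.** *Let $\kappa\ge1280\,G^2/\mu^2$. For a suitable constant $C_1$ and small $\lambda$, the function*

$$\mathcal W=W^2+40G^2\langle2e-v,y\rangle+C_1$$

*satisfies $\mathcal W\asymp W^2$ and $\mathbb E_n\Delta\mathcal W_n\le-cW_n-c\lambda\mathcal W_n+C$.*

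*Proof of Lemmas 2 and 3.* See Appendix A. ∎

For Theorem 3, fix $\eta=1/30$ and $\delta=1/200$, and define

$$\mathcal Af(t)=\frac{\sigma^2}3\big(tf''(t)+sf'(t)\big)-\frac23\varepsilon tf'(t).$$

**Proposition 2.** *Let Assumptions 1, 2 and 4 hold. Start (2) at any state of sufficiently large energy $R\le\lambda^{-1/(1-\delta)}$, and let $N=\lceil R^{(1+\eta)/2}\rceil$. Fix $b>0$. For $f(t)=t^b$ and for $f(t)=t^b\log t$,*

$$N^{-1}\,\mathbb E[f(E_N)-f(R)]=\mathcal Af(R)+O\big(R^{-1-\delta}f(R)\big).$$

*Moreover,*

$$\frac1N\sum_{n<N}\mathbb E[y_n^\pm]=\frac{2w_\pm}{3a_\pm}R\,\big(1+O(R^{-\delta})\big),\qquad \frac1N\sum_{n<N}\mathbb E[E_n^b]\asymp R^b.$$

*Proof.* See Appendix B. ∎

The transition kernel need not be Feller, so we work with long-run averages. Write $\overline{\mathbb E}[Y]$ for the limit of $n^{-1}\sum_{k=n}^{2n-1}\mathbb E[Y_k]$ along a free ultrafilter realizing $\mathcal R(\lambda)$. On sequences bounded in $L^1$, this functional is positive, linear and shift invariant. By Lemma 2,

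$$\overline{\mathbb E}[W^q]\le C_q\lambda^{-q}.\tag{5}$$

In particular, the last term in (3) has bounded average, since $2r\ge1$.

### 4.5. Proof of the Main Theorems

**Proof of Theorem 1.** The upper bound in (1) follows from Lemma 2 and (3).

For the lower bound, let $Y=\frac12|v|^2+V(y)$. Apply Lemma 1(3) with $\theta''=\theta=\theta_n$ and $\theta'=\theta_{n+1}$ to get

$$\mathbb E_n\Delta Y_n\ge\tfrac12\mathbb E_n|g_n|^2-\kappa|h_n|^2-C\lambda(1+Y_n)\ge c-C\lambda(1+Y_n).$$

Away from $\theta^*$, the second inequality holds because $1+|h_n|^2\le C\lambda^2Y_n$ there. Hence $\overline{\mathbb E}[Y]\ge c/\lambda$.

By (2), we also have $\mathbb E_n\Delta\langle y_n,v_n\rangle\ge\frac12|v_n|^2-CV(y_n)-C$. Thus $\overline{\mathbb E}[V(y)]\ge c/\lambda$. Since $\lambda^2\overline{\mathbb E}|y|^2\le C$, we get $\overline{\mathbb E}|y|\ge c/\lambda$, and (3) gives the claim.

For (2), Lemma 3 yields $\mathbb E\mathcal W_n\le C(\lambda^{-1}+\lambda^{-4}e^{-c\lambda n})$. Summing its drift inequality over $[n,2n)$ gives

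$$\frac1n\sum_{k=n}^{2n-1}\mathbb EW_k\le C+\frac{C\,\mathbb E\mathcal W_n}n\le C.$$

Now use (3) and Lemma 2. ∎

**Proof of Theorem 2.** It suffices to bound $m_\lambda=\overline{\mathbb E}[E]$. Suppose that $m_\lambda\to\infty$ along a sequence $\lambda\to0$.

By tightness, $\overline{\mathbb E}$ defines a stationary two-sided process $(y_n,v_n,i_n,\zeta_n,\rho_n)$ through its values on continuous functions. This process inherits the recursion, the maximizing property of $i_n$, and the martingale property and conditional moment bounds of $\zeta_n$. These include, for each $\iota>0$,

$$\mathbb E_n|\zeta_n|^2\le\bar\sigma^2+\iota+C_\iota\lambda^2|y_n|.$$

*Step 1: weighting by the energy.* Let $\widetilde{\mathbb E}[Z]=\overline{\mathbb E}[E_0Z]/m_\lambda$. We have $|\Delta E_n|\le C\sqrt{E_n}(1+|D_n|)^2$, and $D_n$ has bounded moments under $\overline{\mathbb E}$. So for fixed $n$, and any $Z$ with bounded fourth moment, Cauchy–Schwarz gives

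$$\overline{\mathbb E}\big[|E_n-E_0||Z|\big]=O(\sqrt{m_\lambda}).\tag{6}$$

The weight can therefore be moved to any fixed time at a cost $o(1)$.

Under the weighted law, each $\zeta_n$ has bounded moments. Also $E_0\to\infty$ in probability, because $\widetilde{\mathbb E}[1/E_0]=1/m_\lambda$. Splitting at $E_n=\lambda^{-5/4}$ and using (5) shows that $\rho_n$ and $\lambda^2E_n^{3/2}$ tend to zero in every $L^q$.

View $y_n$ and $v_n$ in the one-point compactification of $\mathbb R^d$. Record also all the numbers $\langle a_i-a_k,y_n\rangle$ and $\langle a_i-a_k,v_n\rangle$ in $[-\infty,\infty]$. Along a subsequence, the weighted laws converge. Write $\mathbb E^\infty$ for expectation under the limit. By (6), the limit is stationary. In it, $D_n=-\alpha_n-\zeta_n$, and the $\zeta_n$ are martingale differences with $\mathbb E^\infty|\zeta_n|^2\le\bar\sigma^2$.

*Step 2: the energy balance.* Define

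$$\mathcal E_n=1+\tfrac12|v_n|^2+V_0(y_{n-1}),\qquad B_n=\langle\alpha_{n-1}-\alpha_n,y_{n-1}\rangle\ge0,$$

$$\Gamma_n=\tfrac12|D_n|^2+(\kappa-1)\langle\alpha_n,D_{n-1}\rangle.$$

Since $y_n-y_{n-1}=v_n+(\kappa-1)D_{n-1}$,

$$\Delta\mathcal E_n=-\langle v_n,\zeta_n+\rho_n\rangle+\Gamma_n-B_n.\tag{7}$$

For each $M>0$ we thus have $0\le\mathcal E_1\le\mathcal E_0+Y$, where

$$Y=-\langle v_0,\zeta_0\rangle+\Gamma_0-\min\{B_0,M\}+C\lambda^2E_0^{3/2}.$$

Stationarity gives $\overline{\mathbb E}[2\mathcal E_0Y+Y^2]\ge0$.

Next, $\overline{\mathbb E}[\Delta\langle y,v\rangle]=0$ gives $\overline{\mathbb E}[|v|^2-V_0(y)]=o(m_\lambda)$. Hence $\overline{\mathbb E}|v|^2=(\frac23+o(1))m_\lambda$, and so $\overline{\mathbb E}[Y^2]\le(\frac23\bar\sigma^2+o(1))m_\lambda$.

The term $\mathcal E_0\langle v_0,\zeta_0\rangle$ has mean zero. In the other terms of $\mathcal E_0Y$ we may replace $\mathcal E_0$ by $E_0$, as in (6). Divide by $m_\lambda$, and let $\lambda\to0$ and then $M\to\infty$. This gives

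$$\mathbb E^\infty[\Gamma_0-B_0]\ge-\bar\sigma^2/3.\tag{8}$$

In particular, $B_0$ is integrable in the limit.

*Step 3: the recurrent slopes.* By Skorokhod's representation, assume that the convergence in Step 1 is almost sure. Let $S$ be the set of indices visited by the limit process. By Poincaré recurrence, each is visited at infinitely many negative times. So $S$ is measurable with respect to the past at any time.

Take $i,k\in S$. There are times $n_1<n_2<n_3$ at which $\langle a_i-a_k,y_n\rangle$ is respectively nonnegative, nonpositive and nonnegative. For fixed $n$, we have $y_n=y_0+nv_0+O(1)$ along the converging sequence. These three inequalities force $\langle a_i-a_k,v_0\rangle$ and $\langle a_i-a_k,y_0\rangle$ to stay bounded.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_i-a_k:i,k\in S\}$. Then $\Pi y_n$ and $\Pi v_n$ have finite limits $y_n^\circ$ and $v_n^\circ$, which are stationary and adapted. The vector $\bar a=a_i-\Pi a_i$ is the same for all $i\in S$.

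Since $E_0\to\infty$, we have $|y_0|+|y_1|\to\infty$. Also $\mu|y_n|\le\langle\alpha_n,y_n\rangle=\langle\bar a,y_n\rangle+O(1)$. Therefore

$$|\bar a|\ge\mu.\tag{9}$$

Both $v_n^\circ/n$ and $n^{-1}\sum_{k<n}\zeta_k$ tend to zero in probability. Hence $0$ lies in the convex hull of $\{\Pi a_i:i\in S\}$, and

$$\langle\alpha_n,y_n^\circ\rangle=\max_{i\in S}\langle a_i,y_n^\circ\rangle\ge0.$$

*Step 4: the projected motion contributes no energy.* Put $\mathcal E_n^\circ=\frac12|v_n^\circ|^2+\langle\alpha_{n-1},y_{n-1}^\circ\rangle$. Define $\Gamma_n^\circ$ by replacing $D$ with $\Pi D$ in $\Gamma_n$. As in (7), and with the same $B_0$,

$$\Delta\mathcal E_0^\circ=-\langle v_0^\circ,\zeta_0\rangle+\Gamma_0^\circ-B_0.$$

Since $\mathcal E_0^\circ$ need not be integrable, we truncate with $f_M(t)=Mt/(M+t)$. Let $\mathcal E'\ge0$ be $\mathcal E_0^\circ$ with $v_0^\circ$ replaced by $v_0^\circ-\Pi\zeta_0$.

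The Hessian of $v\mapsto f_M(|v|^2/2+t)$ is bounded uniformly in $M$ and $t\ge0$, and tends pointwise to the identity. Taylor's formula and the martingale property give

$$\mathbb E^\infty[f_M(\mathcal E')-f_M(\mathcal E_0^\circ)]\to\tfrac12\mathbb E^\infty|\Pi\zeta_0|^2.$$

As $f_M$ is 1-Lipschitz, dominated convergence gives

$$\mathbb E^\infty[f_M(\mathcal E_1^\circ)-f_M(\mathcal E')]\to\mathbb E^\infty\big[\Gamma_0^\circ-B_0-\tfrac12|\Pi\zeta_0|^2\big].$$

The two left sides sum to zero by stationarity. Hence $\mathbb E^\infty B_0=\mathbb E^\infty\Gamma_0^\circ$. By (9),

$$\begin{aligned}\mathbb E^\infty[\Gamma_0-B_0]&=\mathbb E^\infty\big[\tfrac12|\bar a+\zeta_0-\Pi\zeta_0|^2-(\kappa-1)\langle\bar a,\bar a+\zeta_{-1}\rangle\big]\\&\le\tfrac12\bar\sigma^2-(\kappa-\tfrac32)\mu^2<-\bar\sigma^2/3.\end{aligned}$$

This contradicts (8). ∎

**Proof of Theorem 3.**

*Step 1: blocks.* Fix a large $R_0$. Assumption 4 provides a sign and an interval $[c,C]$ such that, for all $\theta$ near $\theta^*$, the gradient $g(\theta)$ has that sign and has modulus in $[c,C]$ with probability bounded below. A run of such gradients accelerates the particle. So there is $N_0$ such that, from any state with energy at most $R_0$ and for small $\lambda$,

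$$\mathbb P\big(E_{N_0}\ge2R_0,\ |y_{N_0-1}|\ge1\big)\ge c(R_0)>0.\tag{10}$$

Divide time into consecutive blocks. A block starting at energy $R$ has length $N_0$ if $R\le R_0$, length $1$ if $R>\lambda^{-1/(1-\delta)}$, and the length in Proposition 2 otherwise. Call these blocks low, high and intermediate.

Let $\hat E_n$ be the initial energy of the block containing $n$. Put

$$M_b=\overline{\mathbb E}[\hat E^b],\qquad P_0=\overline{\mathbb E}[\mathbf 1_{\hat E\le R_0}].$$

Let $\mathcal Lf$ be the conditional mean increment of $f(E)$ over the current block, divided by its length. For fixed $\lambda$ the lengths are bounded. The strong Markov property and telescoping therefore give

$$\overline{\mathbb E}[\mathcal Lf]=0\tag{11}$$

for each $f$ of polynomial growth and small $\lambda$. Likewise, inside $\overline{\mathbb E}$ an observable may be replaced by its conditional block mean.

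Proposition 2 and (5) now give $M_b\le C\lambda^{-b}$. By Markov's inequality, high blocks contribute less than any power of $\lambda$ to the averages below. We write $O(\lambda^\infty)$ for such terms. Taking $f=t^b$ in (11),

$$\tfrac23\varepsilon M_b=\tfrac{\sigma^2}3\big(s+b-1+O(R_0^{-\delta})\big)M_{b-1}+O(P_0)+O(\lambda^\infty).\tag{12}$$

Here and below, constants may depend on $R_0$, except those in $O(R_0^{-\delta})$.

Assumption 4 gives

$$\lambda^{-2}\big(u(\theta_n)-u(\theta^*)\big)=\sum_\pm|\mathbb EH_\pm(X)|\,y_n^\pm+O\big(\lambda^2y_n^2+\lambda^{4r}|y_n|^{2r+1}\big).$$

Together with (3), (10) and Proposition 2, this yields

$$\lambda^{-2}\mathcal R\asymp M_1,\qquad \lambda^{-2}\mathcal R=\tfrac23\chi M_1\big(1+O(R_0^{-\delta})\big)+O(1).\tag{13}$$

*Step 2: the case $s>0$.* Choose $\max\{0,1-s\}<b<1$, and let $f=(t^b-R_0^b)^+$. On low blocks, $\mathcal Lf\ge c$ by (10). On intermediate blocks, $\mathcal Lf\ge\mathcal L(t^b)\ge-C\varepsilon\hat E^b$. So (11) gives $P_0\le C\lambda^{1-b}\to0$.

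Now (12) with exponent $1$ gives $\frac23\varepsilon M_1=\sigma^2s/3+O(R_0^{-\delta})+o(1)$. Insert this in (13), and let $\lambda\to0$ and then $R_0\to\infty$.

*Step 3: the case $s\le0$.* Let $b=1-s$ and $f_\pm=t^b\pm t^{b-\delta/2}$. The frictionless part of $\mathcal Af_\pm$ is $\mp ct^{b-1-\delta/2}$, which dominates the error in Proposition 2. On intermediate blocks, therefore,

$$\mathcal Lf_+\le-c\varepsilon\hat E^b,\qquad \mathcal Lf_-\ge-C\varepsilon\hat E^b.$$

Apply (11) to $f_+$ and to $(f_--f_-(R_0))^+$, using (10) for the latter. Since $M_b\ge1$, the $O(\lambda^\infty)$ terms are absorbed, and

$$\varepsilon M_b\asymp P_0.\tag{14}$$

Equation (12) then gives $\varepsilon^2M_{b+2}\asymp\varepsilon M_{b+1}\asymp M_b$. Thus, after weighting by $\hat E^b/M_b$, the variable $\varepsilon\hat E$ has first and second moments of order one. The Jensen and Paley–Zygmund inequalities give

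$$M_{b+t}\asymp\varepsilon^{-t}M_b\quad(0\le t\le1),\qquad \overline{\mathbb E}[\hat E^b\log\hat E]\asymp M_b\log(1/\lambda).\tag{15}$$

The frictionless part of $\mathcal A(t^b\log t)$ is $\sigma^2bt^{b-1}/3$. So (11), (14) and (15) give

$$M_{-s}\asymp P_0\log(1/\lambda).\tag{16}$$

If $s=0$, then $M_0=1$, and (14) and (16) give $M_1\asymp1/(\lambda\log(1/\lambda))$.

If $s<0$, then (12) with exponent $1$ forces $P_0\asymp1$. There are three cases.

- For $-1<s<0$, (12) with exponent $2$ and (15) give $M_1\asymp\varepsilon M_2\asymp\lambda^{-1-s}$.
- For $s=-1$, (16) gives $M_1\asymp\log(1/\lambda)$.
- For $s<-1$, (12) with exponent $2$ gives $M_1\le C$.

In each case, (13) completes the proof. ∎

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** For large $\gamma$,

$$m|\nabla\Psi(\theta^*)|\le m|\theta^*|^{4r+1}/(2\gamma)\le\mu_0/2.$$

Convexity of $\Psi$ then gives $\tilde u\ge\mu_0t/2$, so $\mu>0$. At infinity, $\phi\Psi\sim|\theta|^2/(2r+2)$. These two facts give the lower bound in (1). The upper bound is convexity of $\tilde u$.

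For $\gamma\ge1$,

$$\phi\,(1+|\theta|^{2r})\le2\sqrt\gamma,\qquad |\nabla\log\phi|\le\frac{4r}{1+|\theta|},\qquad u_\gamma\le C_0\sqrt\gamma\,(1+|\theta|)^2,$$

with $C_0$ independent of $\gamma$. The last bound uses $\phi\Psi\le|\theta|^2/2$. These bounds and Assumption 1 prove (2).

If $|\theta-\theta'|>(1+|\theta'|)/2$, every term in (3) is $O(|\theta-\theta'|^2)$. Otherwise, convexity of $\tilde u$ on the segment gives

$$u_\gamma(\theta'')\le\frac{\phi(\theta'')}{\phi(\theta')}u_\gamma(\theta')+\frac{\phi(\theta'')}{\phi(\theta)}\langle h_\gamma(\theta),\theta''-\theta'\rangle.$$

Each ratio differs from $1$ by at most $C_r/(1+|\theta'|)$ times the distance between its arguments. Replacing the second ratio by $1$ costs $C|\theta-\theta'|^2$. Replacing the first costs

$$C_r\sqrt{C_0}\,\gamma^{1/4}\sqrt{u_\gamma(\theta')}\,|\theta''-\theta'|.$$

This proves (3) for large $\gamma$. ∎

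**Proof of Lemma 2.** We omit the index $n$ and put $\Lambda=1+\lambda\sqrt W$. Lemma 1 gives

$$|h|\le C\Lambda,\qquad |V(y)-V(\bar y)|\le C\Lambda\sqrt W,\qquad \mathbb E_n|\Delta W|^q\le C_q(\Lambda\sqrt W)^q.$$

The four nonconstant parts of $W$ satisfy

$$\begin{aligned}\Delta V(\bar y)&\le\langle h,v+e\rangle+\tfrac\varepsilon8\sqrt{V(\bar y)}\,|v+e|+C\lambda^2W,\\ \tfrac14\mathbb E_n\Delta|v|^2&=-\tfrac12\langle h,v\rangle-\tfrac\varepsilon2|v|^2+\tfrac14\mathbb E_n|D|^2,\\ \tfrac14\mathbb E_n\Delta|z|^2&=-\tfrac12\langle h,v\rangle-\tfrac\varepsilon2\langle h,y-\kappa v\rangle+\tfrac14\mathbb E_n|g|^2,\\ \tfrac1{2(1-p)}\mathbb E_n\Delta|e|^2&\le-p|e|^2-j\langle e,h+\varepsilon v\rangle+\mathbb E_n|D|^2.\end{aligned}$$

We have $\langle h,y-\kappa v\rangle\ge V(\bar y)-C\Lambda\sqrt W$ and $\lambda\sqrt W\le\sqrt\lambda+\lambda^{3/2}W$. Summing and using Young's inequality, we obtain for small $\lambda$

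$$\mathbb E_n\Delta W\le(1-j)\langle h,e\rangle-\tfrac{3p}4|e|^2-c\lambda W+2\mathbb E_n|g|^2+C\sqrt\lambda.\tag{17}$$

In particular, $\mathbb E_n\Delta W\le-c\lambda W+C$. The binomial theorem then gives

$$\mathbb E_n\Delta(W^q)\le qW^{q-1}(C-c\lambda W)+C_q\Lambda^2W^{q-1}\le-c'\lambda W^q+C_q'\lambda^{1-q}.$$

Iterate this, using $W_0\le C\lambda^{-2}$. ∎

**Proof of Lemma 3.** Now $j=1$, so the first term in (17) vanishes. The definition of $G$ gives $\mathbb E_n|g|^2\le2G^2+C\lambda^2W$.

The part of $W_{n+1}$ that depends on $\zeta$ is

$$-\langle\tfrac12v+\tfrac12z+e,\zeta\rangle+O(\Lambda|\zeta|+|\zeta|^2),$$

and $|\frac12v+\frac12z+e|^2\le4W$. Its conditional variance is therefore at most $10G^2W+C+C\lambda^2W^2$.

The negative terms in (17) total at most $W$ in modulus. Squaring the resulting bound on $\mathbb E_nW_{n+1}$ and adding the variance gives

$$\mathbb E_n\Delta(W^2)\le-\tfrac{3p}4|e|^2W-c\lambda W^2+19G^2W+C.\tag{18}$$

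Let $Q=\langle2e-v,y\rangle$, and write $\mathrm{err}$ for terms bounded by $C(\sqrt W+\lambda W^{3/2})$. Since $\Delta(2e-v)=-2pe+D$,

$$\mathbb E_n\Delta Q\le-V(y)-|v|^2+2|e||v|+2p|e||y|+\mathrm{err}.$$

Also $\lambda^2|y|^2\le C\lambda W^{3/2}$, so $W\le V(y)+\frac34|v|^2+|e|^2+\mathrm{err}$. Hence

$$\mathbb E_n\Delta Q\le-W+5|e|^2+2p|e||y|+\mathrm{err}.\tag{19}$$

Near $\theta^*$ we have $|y|\le2V(y)/\mu$. Elsewhere $W\ge c\lambda^{-2}$, so that $W$ is itself an err term. In both cases $|y|^2/W\le4W/\mu^2+\mathrm{err}$.

Let $A=40G^2$. The hypothesis on $\kappa$ says $8Ap/\mu^2\le1/2$, so

$$2Ap|e||y|\le\tfrac p2|e|^2W+2A^2p\frac{|y|^2}W\le\tfrac p2|e|^2W+\tfrac A2W+\mathrm{err}.$$

Add $A$ times (19) to (18). Since $|e|^2\le2W$, the term $(5A-pW/4)|e|^2$ is bounded above. We get

$$\mathbb E_n\Delta\mathcal W\le-G^2W-c\lambda W^2+C+\mathrm{err}.$$

Young's inequality absorbs err. Finally, $|Q|\le CW^{3/2}$ gives $\mathcal W\asymp W^2$ for large $C_1$. ∎

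## Appendix B. Proof of Proposition 2

Put $L=\sqrt R$ and $\ell=L^{7/10}$, so that $\lambda\le L^{-2+2\delta}$. Write $Y\prec a$, or $Y=O_\prec(a)$, if $\|Y\|_{L^q}\le C_{q,\iota}L^\iota a$ for all $q\ge1$ and $\iota>0$. This relation survives maxima over polynomially many indices. Call an event *overwhelming* if its complement has probability $O(L^{-q})$ for every $q$. We bound martingale sums by Burkholder's inequality.

Let $\sigma_n^2$ equal $\sigma_+^2$ if $y_n\ge0$, and $\sigma_-^2$ otherwise. Assumption 4, Cauchy–Schwarz and the bounded third moments give

$$|\mathbb E_n\zeta_n^2-\sigma_n^2|\le C\lambda\sqrt{|y_n|}.\tag{20}$$

The quantity $Y_n=|v_n|+\lambda|y_n|$ satisfies

$$Y_{n+1}\le(1+C\lambda)Y_n+C(1+|\zeta_n|),\qquad |\rho_n|\le C\lambda Y_n.\tag{21}$$

Call step $n$ a *crossing* if $\alpha_{n+1}\ne\alpha_n$, and let $I_n$ be the indicator of this event. The overshoot of a crossing is $\omega_n=|y_{n+1}|/|\Delta y_n|\in[0,1]$. Overshoots affect the energy at leading order, so we first compute their mean.

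**Lemma 4.** *Suppose $L\le|v_0|\le2L$, $y_0v_0<0$ and $\ell L/2\le|y_0|\le\ell L$. Let $\omega$ be the first overshoot, or $1/2$ if no crossing occurs within $2\ell$ steps. Then $|\mathbb E\omega-\frac12|\le CL^{-\eta}$.*

*Proof.* We treat $y_0<0$; the other case is symmetric. For $n\le2\ell$, (21) gives $\rho_n\prec\lambda L$, $D_n\prec1$ and $y_n\prec\ell L$. Up to and including the first nonnegative position, $y_k$ equals

$$\tilde y_k=P(k)-\sum_{i<k}(k-1-i+\kappa)(\zeta_i+\rho_i),\qquad P(t)=y_0+tv_0+a_-\Big(\frac{t(t-1)}2+\kappa t\Big).$$

The positive zero $t_0$ of $P$ lies in $[\ell/5,\ell]$, and $P'(t_0)\asymp L$. Put

$$k_0=\lfloor t_0-\sqrt\ell\rfloor,\qquad Z=\sum_{i<k_0}(t_0-i)\zeta_i\prec\ell^{3/2}.$$

Since $\ell^2\lambda L\le\ell$, we have, uniformly for $k_0\le k\le t_0+\sqrt\ell$,

$$\tilde y_k=(k-t_0)P'(t_0)-Z+O_\prec(\ell).$$

On an overwhelming event, $\tilde y$ is increasing and the crossing occurs in this window. There, the zero $T$ of the linearly interpolated path satisfies

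$$T=t_0+Z/P'(t_0)+O_\prec(\ell/L),\qquad \omega\equiv-T\pmod1.$$

Let $t=2\pi k/P'(t_0)$ for an integer $1\le k\le L^\eta$. Expand the conditional characteristic function of each summand of $Z$ to second order. By (20),

$$\mathbb Ee^{\mathrm itZ}=\exp\Big(-\frac{t^2\sigma_-^2}2\sum_{i<k_0}(t_0-i)^2\Big)+O\big(t^3\ell^4+t^2\ell^3\lambda L\big)=O(L^{-1/10}).$$

Hence $|\mathbb Ee^{2\pi\mathrm ik\omega}|\le CL^{-1/10}$.

The Erdős–Turán inequality [20] states that, for every arc of $\mathbb R/\mathbb Z$ and every integer $k_1\ge1$, the probability of the arc differs from its length by at most

$$C\Big(\frac1{k_1}+\sum_{k\le k_1}\frac{|\mathbb Ee^{2\pi\mathrm ik\omega}|}k\Big).$$

Take $k_1=\lfloor L^\eta\rfloor$ and integrate the distribution function. ∎

**Proof of Proposition 2.**

*Step 1: size estimates.* Let $J=a_++a_-$. By (2) and (4),

$$\Delta E=-v(\zeta+\rho)+\tfrac12D^2+\kappa\alpha D+J|\Delta y|\,\omega I,\tag{22}$$

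$$\Delta(\alpha v)=\alpha D+J|\Delta y|\,I+(1-\kappa)(\Delta\alpha)D.\tag{23}$$

For $n\le2N$, (21) gives $v_n\prec N$, $\rho_n\prec\lambda N$ and $D_n\prec1$. Summing (23) gives $\sum|\Delta y|I\prec N$. Then (22) gives $E_n-R\prec N^{3/2}$, which is much smaller than $R$. Using (4) and (22) again,

$$v_n\prec L,\qquad y_n\prec L^2,\qquad \rho_n\prec\lambda L,\qquad E_n-R\prec L\sqrt N.\tag{24}$$

At a crossing, $|\Delta y_n|=\sqrt{2R}+O_\prec(\sqrt N)$. The number of crossings is therefore $O_\prec(L^\eta)$.

*Step 2: time averages.* All sums now run over $n<N$. Summing $\Delta v$, $\Delta(v^3)$ and $\Delta(yv)$ and using (24) gives, respectively,

$$\sum\alpha_n\prec L,\qquad \sum\alpha_nv_n^2\prec L^3,\qquad \sum\big(v_n^2-V_0(y_n)\big)\prec L^3.$$

The indicators of the two sides are $\mathbf 1_\pm=w_\pm\pm\alpha_n/J$, and $\frac12v_n^2+V_0(y_n)=R+O_\prec(L\sqrt N)$. It follows that

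$$\begin{gathered}\sum\mathbf 1_\pm=w_\pm N+O_\prec(L),\\ \sum v_n^2\mathbf 1_\pm=\tfrac23w_\pm NR+O_\prec(L^3),\qquad \sum V_0(y_n)\mathbf 1_\pm=\tfrac23w_\pm NR+O_\prec(L^3).\end{gathered}\tag{25}$$

Together with (24), this proves the last two assertions of the proposition.

*Step 3: overshoots.* Call $n\in[1,N)$ an *entrance* if $|y_n|\le\ell L<|y_{n-1}|$ and $(y_n,v_n)$ satisfies the hypotheses of Lemma 4.

By (24), on an overwhelming event the chain traverses the strip $|y|\le\ell L$ monotonically, with steps of length in $[L,2L]$. Entrances and crossings then alternate. They can be paired, apart from one at each end of the block. The Markov property at entrances and Lemma 4 give $\mathbb E\sum(\omega_n-\frac12)I_n\prec1$. By Step 1,

$$\mathbb E\sum|\Delta y_n|(\omega_n-\tfrac12)I_n\prec L.$$

*Step 4: moments of the increment.* Subtract half of (23) from (22), sum, and take expectations. By (20), (24) and Step 3,

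$$\mathbb E[E_N-R]=\mathbb E\sum\big(\tfrac12\sigma_n^2+(1-\kappa)\alpha_n^2-\varepsilon v_n^2\big)+O_\prec(L).$$

Since $w_+a_+^2+w_-a_-^2=a_+a_-$, (25) gives

$$\mathbb E[E_N-R]=N\big(\tfrac13\sigma^2s-\tfrac23\varepsilon R\big)+O_\prec(L^{1+2\delta}).$$

Equation (22) also gives $E_N-R=-\sum v_n\zeta_n+O_\prec(NL^{2\delta})$. By (20) and (25),

$$\mathbb E[(E_N-R)^2]=\tfrac23\sigma^2NR+O_\prec(L^3).$$

As $4\delta<\eta$, the two errors are $O(NR^{-\delta})$ and $O(NR^{1-\delta})$. By (24), $\mathbb E|E_N-R|^3=O(NR^{2-\delta})$.

Apply Taylor's formula to $f$ on the overwhelming event $|E_N-R|\le R/2$. Its complement is negligible by (24) and Hölder's inequality. This proves the first assertion. ∎
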